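# From Any Alarm to a Fixed List: The Price of Pre-Specifying Subgroups in Reporting Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does an audit of individual reports lose by choosing its subgroups before any report arrives? Dai, Gradu, Raji, and Recht test a fixed list of groups for overrepresentation by a factor $\beta$, with a Bonferroni correction. They ask for methods that discover groups from the data or exploit relationships between them. We bound what all such methods can gain, assuming i.i.d. reports and a known reference population on a finite feature space.

From any valid alarm we construct a random weighted list of groups, drawn before the reports are seen. Whenever the alarm fires within $n$ reports with probability at least $2/3$, per-group betting tests on this list, run at threshold $(1-\varepsilon)\beta$, flag an overrepresented group with high probability within
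$$\widetilde O\big(n^2\min\{1/\varepsilon,\sqrt n\}\big)$$
reports. The hidden factors are polylogarithmic in $n$, $\beta$, and the inverses of the error probabilities and the reporting rate. They do not depend on the size of the feature space. The groups are unrestricted, and the list may be exponentially long.

For such audits the bound is optimal in the worst case, up to logarithms. Order $n^2$ is necessary for every fixed $\beta$, at every fixed threshold above one. The whole curve, including $n^{5/2}$ at $\varepsilon=0$, is necessary when $\beta$ may grow polynomially in $n$. If the group may instead be chosen from the data, a black-box reduction names one with $O(n^2\ln(2\beta))$ reports and no loss in threshold.

## 1 Introduction

A reporting database is meant to reveal harms that nobody anticipated. Can it do so if its hypotheses must be written down in advance?

Dai et al. (2025a) propose to audit a deployed system by comparing each group's share of reports with its share of the population. Their procedure fixes a collection of groups, runs a sequential test for each, and divides the error probability among them. Such an audit is easy to check, because every alarm points to a group that was registered beforehand.

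It also appears to leave much information unused. An auditor could cluster the reports, let evidence about one group suggest another, or detect an anomaly without locating it. Dai et al. leave open the design of better multiple testing corrections, of methods that form hypotheses as reports arrive, and of methods that use relationships among hypotheses. Since a feature space $\mathcal X$ has $2^{|\mathcal X|}$ subgroups, one might expect these methods to beat every fixed list by a margin that grows with $\mathcal X$.

We show that, up to a logarithm of the reporting rate, the gain is only polynomial, and we find the worst-case polynomial. Take any procedure that is valid at threshold $\beta$, and suppose it raises an alarm within $n$ i.i.d. reports. The table gives the cost of demanding more from it, at constant error probability.

| Requirement | Always sufficient | Necessary in the worst case |
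|---|---|---|
| Name a group chosen from the data, with inverse-polynomial excess over threshold $\beta$ | $O(n^2\ln(2\beta))$ (Theorem 3.4) | $\Omega(n^2/\ln n)$, for every fixed $\beta$ (Theorem 5.3) |
| Use a fixed list, at a fixed threshold in $(1,\beta)$ | $\widetilde O(n^2)$ (Theorem 4.2) | $\Omega(n^2)$, for every fixed $\beta$ (Theorem 5.1) |
| Use a fixed list, at threshold $(1-\varepsilon)\beta$ | $\widetilde O(n^2\min\{1/\varepsilon,\sqrt n\})$ (Theorem 4.2) | $\Omega(n^2\min\{1/\varepsilon,\sqrt n\})$, for $\beta$ polynomial in $n$ (Theorem 5.2) |

The last two rows concern the betting-style audit of Dai et al., with arbitrary groups, Bonferroni weights, and stakes. Theorem 4.2 is the main result. It produces one list that works for every $n$ and $\varepsilon$, and for every report distribution that the given procedure detects. The list is generated by running that procedure on artificial reports drawn from the reference population.

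The proof has two steps. Section 3 extracts from the alarm a random score for a single report, whose advantage and second moment are both of order $1/n$. Section 4 rounds averages of these scores at a sequence of precisions. At some precision $2^{-j}$ this yields a group whose Bonferroni cost is about $2^jn$ and whose excess share of reports is about $2^j/n$. The ratio is $n^2$ for every $j$.

### 1.1 Related work & application context

**Auditing from reports.** We use the model of Dai et al. (2025a). Dai et al. (2025b) argue that a main purpose of such databases is to surface unanticipated problems. Cherian and Candès (2024) give simultaneous inference over many subgroups in a batch setting, and Adam et al. (2023) stop experiments for harm to groups that are not specified in advance.

**Sequential and multiple testing.** Weighted Bonferroni corrections are classical (Holm, 1979). Bharti et al. (2026) show that averaging or multiplying per-stream evidence can beat Bonferroni on a given collection of streams. Ram and Ramdas (2026) study optimal asymptotic growth rates of betting strategies, and Clerico (2026) shows that test supermartingales suffice for conditionally constrained hypotheses. Our comparison is at finite sample sizes, between all valid procedures and bets whose targets are fixed in advance.

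**Dense model theorems.** The closest mathematical precedent is the dense model theorem (Reingold et al., 2008). It combines tests that separate a distribution from each dense distribution into a single separating set. Zhang (2011) proves it using the boosting method of Barak et al. (2009), which we also use. Those tests see one sample. Marcussen et al. (2025) and Dwork and Tankala (2025) apply related regularity methods to tests with many samples.

The usual passage from many samples to one is the hybrid argument, which retains advantage $1/n$ but gives no control of the variance. A direct combination with the dense model theorem would need about $n^4$ reports here, even with constant slack. We control the variance with the arcsine mixing device from fingerprinting codes (Tardos, 2003). Drawing a list at random and bounding the chance that it contains a good entry follows the probabilistic representations of Beimel et al. (2013).

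**Robust statistics.** Our null hypothesis is the oblivious subtractive contamination of the reference population. Blanc and Valiant (2025) make any $n$-sample algorithm for that model robust to an adaptive adversary using $O(n^4)$ samples, and they prove a nearly quadratic separation. Their transformation reruns the algorithm on a subsample and produces neither a group nor a list.

## 2 Model, Notation, and Preliminaries

**Reference population and reports.** The feature space $\mathcal X$ is finite, and a group is any subset of it. The population distribution $\mu^0$ is known and has full support. Reports are i.i.d. from an unknown distribution $\mu$. We write $\mu(f)=\sum_x\mu(x)f(x)$. For a fixed $\beta>1$, the *excess* of a group is
$$\operatorname{exc}(G)=\mu(G)-\beta\mu^0(G),$$
and $\operatorname{exc}(f)$ is defined in the same way for functions. No group has positive excess exactly when $\mu$ belongs to
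$$\mathcal N_\beta=\{\text{distributions } g:\ g(x)\le\beta\mu^0(x)\text{ for all }x\}.$$

**Definition 2.1 (Alarm).** An *alarm* is a possibly randomized stopping time $\tau$ for the report sequence. It is *$\beta$-valid* if $\Pr_g[\tau<\infty]\le1/3$ for every $g\in\mathcal N_\beta$. It *detects $\mu$ within $n$ reports* if $\Pr_\mu[\tau\le n]\ge2/3$.

Any procedure that flags groups at threshold $\beta$ with familywise error at most $1/3$ defines a $\beta$-valid alarm, however it chooses its groups. So does a global test that names no group.

**Reporting rate.** Let
$$\Lambda=\ln\Big(2\beta\max_x\frac{\mu(x)}{\mu^0(x)}\Big).$$
If a fraction $r$ of the population reports, Bayes' rule gives $\mu(x)/\mu^0(x)=\Pr[\text{report}\mid x]/r$. Hence $\Lambda\le\ln(2\beta/r)$.

Throughout, $\delta=1/(1000n)$, and $C$ denotes an absolute constant that may change from line to line.

## 3 Identifying a Group by Scoring Reports

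Fix an alarm and a horizon $n$. We first use the alarm to assign a score to each possible report, and then turn the scores into a group.

### 3.1 Alarms as scores

**Definition 3.1 (Seed and score).** A *$(\mu,g)$-seed* consists of the following, independent except as stated:

- a number $\theta\in(0,1)$ with density $1/(\pi\sqrt{\theta(1-\theta)})$, and a uniform position $i\in[n]$;
- points $X_1,\dots,X_n\sim\mu$ and $Z_1,\dots,Z_n\sim g$;
- $n$ masks $S\in\{0,1\}^n$ whose entries are i.i.d. Bernoulli$(\theta)$ given $\theta$, each with fresh coins for the alarm.

For $x\in\mathcal X$ and each mask, run the alarm on the sequence that has $x$ in position $i$ and, in each other position $l$, has $X_l$ if $S_l=1$ and $Z_l$ otherwise. Let $a(x)$ be the fraction of these $n$ runs in which the alarm fires. The *score* of the seed is
$$\xi(x)=\frac{\sqrt{\theta(1-\theta)}}{50}\,\big(a(x)-a(X_i)\big).$$
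It satisfies $|\xi|\le1/100$.

**Proposition 3.2.** *Suppose the alarm is $\beta$-valid and detects $\mu$ within $n$ reports. For every $g\in\mathcal N_\beta$, the score of a $(\mu,g)$-seed satisfies*
$$\mathbb E\,\mu(\xi)=0,\qquad \mathbb E\,g(\xi)\le-2\delta,\qquad \mathbb E\,g(\xi^2)\le0.2\delta,\qquad \mathbb E\,\mu(\xi^2)\le0.3\delta .$$

*Proof.* Let $\bar a_i$ be the expectation of $a$ over masks and coins when the position is $i$. It does not depend on $X_i$ or $Z_i$. Put
$$D_i=\bar a_i(X_i)-\bar a_i(Z_i),\qquad \psi=2\sqrt{\theta(1-\theta)}\,\big(\bar a_i-\bar a_i(X_i)\big).$$

Given $\theta,X,Z$, consider the probability that the alarm fires on the sequence selected by a mask $S$ in all $n$ positions. This is a $[0,1]$-valued function of $S$. Its coefficient on the orthonormal function $(S_i-\theta)/\sqrt{\theta(1-\theta)}$ is $\sqrt{\theta(1-\theta)}\,D_i$. Its variance is at most $1/4$, so Bessel's inequality gives $4\theta(1-\theta)\sum_iD_i^2\le1$. Since $Z_i\sim g$ is independent of $\psi$,
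$$\mathbb E\,g(\psi^2)=\mathbb E\,\psi(Z_i)^2\le1/n.$$
Since $X_i\sim\mu$ is independent of $\bar a_i$, we have $\mathbb E\,\mu(\psi)=0$ and
$$\mathbb E\,\mu(\psi^2)=\mathbb E\big[8\theta(1-\theta)\operatorname{Var}_\mu(\bar a_i)\big]\le\mathbb E\big[8\theta(1-\theta)D_i^2\big]\le2/n.$$

Let $F(\theta)$ be the probability of firing within $n$ reports drawn from $\theta\mu+(1-\theta)g$. The product rule gives $F'(\theta)=\sum_i\mathbb E[D_i\mid\theta]$. Therefore
$$\mathbb E\,g(\psi)=\mathbb E\,\psi(Z_i)=-\frac{2}{\pi n}\big(F(1)-F(0)\big)\le-\frac1{5n}.$$

Finally, given $\theta,i,X,Z$, the value $100\,\xi(x)$ is an average of $n$ independent variables in $[-1,1]$ with mean $\psi(x)$. Its second moment is at most $\psi(x)^2+1/n$. Rescaling gives the four claims. ∎

### 3.2 Scores as groups

A score separates $\mu$ from one null distribution. To separate it from all of them, run $R=\lceil1000\ln(2\beta)/\delta\rceil$ rounds, starting from $U_0=0$. In round $k$, set
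$$g_k(x)=\mu^0(x)\min\{\beta,\ e^{U_{k-1}(x)-v_k}\},$$
where $v_k$ makes the total mass one. Let $\xi_k$ be the score of a fresh $(\mu,g_k)$-seed, and set $U_k=U_{k-1}+\xi_k+\xi_k^2$. Each round uses $n$ reports.

**Proposition 3.3.** *For every realization of the scores,*
$$\max_{g\in\mathcal N_\beta}g(U_R)\le\ln\beta+\sum_{k=1}^R g_k(\xi_k+3\xi_k^2).$$

*Proof.* Let $\Phi_k=\max_{g\in\mathcal N_\beta}\{g(U_k)-\mathrm{KL}(g\|\mu^0)\}$, so that $\Phi_0=0$. The function $U_{k-1}-\ln(g_k/\mu^0)$ equals $v_k$ plus a nonnegative function supported where $g_k=\beta\mu^0$. Its mean over $g\in\mathcal N_\beta$ is therefore largest at $g_k$. It follows that
$$g(U_{k-1})-\mathrm{KL}(g\|\mu^0)\le\Phi_{k-1}-\mathrm{KL}(g\|g_k)\qquad(g\in\mathcal N_\beta).$$
With $u=\xi_k+\xi_k^2$, Jensen's inequality gives
$$g(u)-\mathrm{KL}(g\|g_k)\le\ln g_k(e^u)\le g_k(u+u^2)\le g_k(\xi_k+3\xi_k^2).$$
Adding the two displays bounds $\Phi_k-\Phi_{k-1}$. Sum over $k$ and use $\mathrm{KL}(g\|\mu^0)\le\ln\beta$. ∎

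We also need one elementary fact. For every function $f$ there is a number $b$ with $|b|\le\max|f|$ such that
$$\beta\mu^0\big((f+b)_+\big)-b\le\max_{g\in\mathcal N_\beta}g(f).\tag{1}$$
Indeed, choose a value $-b$ of $f$ with $\beta\mu^0(f>-b)\le1\le\beta\mu^0(f\ge-b)$. The left side of (1) equals $g(f)$ for a distribution $g\in\mathcal N_\beta$ that agrees with $\beta\mu^0$ on $\{f>-b\}$ and puts its remaining mass on $\{f=-b\}$.

**Theorem 3.4 (Naming a group).** *Given a $\beta$-valid alarm, a horizon $n$, and $\alpha\in(0,1)$, there is a procedure that uses $O(n^2\ln(2\beta/\alpha))$ reports and outputs at most one group, with the following properties.*

1. *For every $\mu$, the probability that it outputs a group with $\operatorname{exc}(G)<1/(2000n)$ is at most $\alpha$.*
2. *If the alarm detects $\mu$ within $n$ reports, it outputs a group with probability at least $0.98-\alpha$.*

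*It uses the alarm as a black box, $O(n^2|\mathcal X|\ln(2\beta))$ times.*

*Proof.* Run the $R$ rounds and let $f=U_R/R$. Estimate the excess of every superlevel set of $f$ from $\lceil8\delta^{-2}\ln(2/\alpha)\rceil$ fresh reports. Output the best set if its estimate is at least $3\delta/4$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), all estimates are within $\delta/4$ with probability at least $1-\alpha$. This proves the first claim.

For the second, let $Y_k=\mu(\xi_k)-g_k(\xi_k+3\xi_k^2)$. Given the earlier rounds, Proposition 3.2 shows that $Y_k$ has mean at least $1.4\delta$ and second moment at most
$$2(0.3\delta)+2(1.03)^2(0.2\delta)\le1.1\delta.$$
By Chebyshev's inequality for martingale differences, the average of the $Y_k$ is below $1.1\delta$ with probability at most $1.1/(0.09R\delta)<0.02$.

Otherwise, Proposition 3.3 gives $\mu(f)\ge\max_{g\in\mathcal N_\beta}g(f)+\delta$. Then (1) gives $\operatorname{exc}((f+b)_+)\ge\delta$. The function $(f+b)_+$ takes values in $[0,1]$, so one of its superlevel sets has excess at least $\delta$. ∎

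## 4 Identifying Subgroups from a Fixed List

Can the group be written down before the reports arrive? Algorithm 1 is the betting-style audit of Dai et al. (2025a), with weights added to the Bonferroni correction.

> **Algorithm 1: Auditing a fixed list**
>
> **Input:** groups $G_1,G_2,\dots$ and weights $w_k>0$ with $\sum_kw_k\le1$, all independent of the reports; threshold $\beta'$; level $\alpha$.
>
> 1. Set $p_k=\min\{1,\beta'\mu^0(G_k)\}$ and $\omega_0^k=0$ for every $k$.
> 2. Before report $X_t$ arrives, choose stakes $\lambda_t^k\in[0,1]$. These may depend on all earlier reports.
> 3. Update $\omega_t^k=\omega_{t-1}^k+\ln\big(1+\lambda_t^k(\mathbf 1[X_t\in G_k]-p_k)\big)$.
> 4. Flag $G_k$ when $\omega_t^k\ge\ln\frac1{\alpha w_k}$.

Our upper bound uses one constant stake for each entry. Our lower bounds allow arbitrary stakes.

### 4.1 Drawing the list

**Rounding scores to a group.** Take integers $m,j\ge1$, a shift $b$, a number $u\in[0,1]$, and scores $\xi^{(1)},\dots,\xi^{(m2^j)}$. For $1\le i\le j$, let $s_i=2^{-i}$ and
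$$A_i(x)=b+\frac1{m2^i}\sum_{l\le m2^i}\xi^{(l)}(x).$$
Starting from $\ell_0=0$, define
$$\ell_i=\operatorname{median}\{\ell_{i-1},\ A_i-s_i,\ \ell_{i-1}+2s_i\},\qquad G=\{x:\ \ell_j(x)-\ell_{j-1}(x)>2s_ju\}.\tag{2}$$
Thus $\ell_i$ is an increasing sequence of conservative estimates of the shifted mean score, floored at zero. The group consists of the points whose estimate rises enough at step $j$.

**Setting the groups, stakes, and weights.** Let $\Pi$ be the law of the following pair $(G,\lambda)$.

1. Draw $n,m,j,h$ independently, each equal to $i\ge1$ with probability $2^{-i}$. Set $\lambda=2^{-h}$.
2. Draw $u$ uniformly from $[0,1]$, and $b$ uniformly from the multiples of $2^{-m}$ in $[-1,1]$.
3. Draw $m2^j$ independent $(\mu^0,\mu^0)$-seeds for horizon $n$, and form $G$ from their scores by (2).

The list consists of i.i.d. draws $(G_k,\lambda_k)$ from $\Pi$, with weights $w_k=1/(k(k+1))$. It depends only on the alarm and on $\mu^0$.

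### 4.2 Theoretical guarantees

Validity follows from the argument of Dai et al. (2025a). We record a slightly stronger form for use in the lower bounds.

**Theorem 4.1 (Validity).** *In Algorithm 1, if $\mu(G_k)\le p_k+d$ with $d\ge0$, then entry $k$ is flagged by time $T$ with probability at most $\alpha w_ke^{Td}$. In particular, the probability of ever flagging a group with $\mu(G)\le\beta'\mu^0(G)$ is at most $\alpha$.*

*Proof.* The process $\exp(\omega_t^k-td)$ is a nonnegative supermartingale starting at one. By Ville's inequality, it ever reaches a value $y$ with probability at most $1/y$. This gives the first claim. For the second, take $d=0$ and sum over $k$. ∎

**Theorem 4.2 (Power).** *Let a $\beta$-valid alarm be given, and draw the list as above. Let $\varepsilon\in[0,1)$ and $\alpha,\eta\in(0,1)$. Run Algorithm 1 with the constant stakes $\lambda_k$, threshold $(1-\varepsilon)\beta$, and level $\alpha$.*

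*Suppose the alarm detects $\mu$ within $n$ reports, and put $L=\ln(2\beta n)$. Then, with probability at least $1-\eta$ over the list and the reports, a group with $\mu(G)>\beta\mu^0(G)$ is flagged within*
$$C\,\min\Big\{\frac1\varepsilon,\ L\sqrt n\Big\}\Big(n^2L^2\Lambda+nL\ln\frac1{\alpha\eta}\Big)$$
*reports.*

The proof, in Appendix A.1, rests on the following lemma. Let $\xi^\star$ be the score of a uniformly chosen round of the process in Section 3.2.

**Lemma 4.3.** *Suppose the alarm is $\beta$-valid and detects $\mu$ within $n$ reports. There are integers $1\le j\le m\le CL$ and a multiple $b\in[-1,1]$ of $2^{-m}$ with the following property. Form $G$ by (2) from a uniform $u$ and i.i.d. copies of $\xi^\star$. Then, with probability at least $\Delta$,*
$$\operatorname{exc}(G)\ \ge\ \Delta+\vartheta\,\mu(G)\big(1-\mu(G)\big),\qquad\text{where }\ \Delta=\frac{2^j\delta}{16m},\quad\vartheta=\frac{\delta\sqrt n}{4m}.\tag{3}$$

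The group in the lemma is built from $m2^j$ seeds. Replacing them by artificial seeds costs $O(nm2^j\Lambda)$ in the logarithm of the Bonferroni weight. The excess $\Delta$ grows with $2^j$ at the same rate, so $j$ cancels from the leading term of the stopping time. The second term in (3) controls the noise in the group's count when there is no slack.

## 5 Worst-Case Examples

We now show that the exponents cannot be improved. Call a family of report distributions *$n$-detectable* if one $\beta$-valid alarm detects every member within $n$ reports. An audit *misses the family until time $T$* if, for some member, it flags nothing by time $T$ with probability at least $1/2$. The audit may be randomized and designed for the family. Proofs are in Appendix A.2.

### 5.1 A common attribute that points to a rare one

In the first example, a mild and permissible imbalance in a common attribute indicates which of many rare groups is overrepresented. An adaptive auditor reads the hint and tests one group. A fixed list must pay for all of them.

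Here we also allow an entry to use a *count boundary*. Such an entry is flagged when the number of reports from $G_k$ reaches a time-dependent boundary, chosen so that an i.i.d. Bernoulli$(p_k)$ count reaches it with probability at most $\alpha w_k$. The finite-sample Z-test of Dai et al. has this form.

**Theorem 5.1.** *Fix $\beta\ge\beta'>1$. There is $c>0$ such that, for all large $n$, some population has an $n$-detectable family with $\mu\le4\beta\mu^0$ and the following property. Every list audit at threshold $\beta'$ and level $\alpha\le1/10$, using betting tests or count boundaries, misses the family until time $cn^2$.*

### 5.2 A hidden group that does not report

In the second example, a large region of the population is slightly below the threshold because a hidden part of it submits no reports. The rest of the region is slightly above the threshold. An auditor can certify that the silent part exists long before learning where it is.

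**Theorem 5.2.** *There is an absolute $c>0$ such that the following holds for all large $n$ and all $\varepsilon\in[0,10^{-5}]$, with $\beta=n^6+1/2$. Some population has an $n$-detectable family with $\mu\le2\beta\mu^0$ that every instance of Algorithm 1, at threshold $(1-\varepsilon)\beta$ and level $\alpha\le1/10$, misses until time*
$$c\,n^2\min\{1/\varepsilon,\sqrt n\}.$$

Here $L$ and $\Lambda$ are $O(\ln n)$, so this matches Theorem 4.2 up to powers of $\ln n$.

### 5.3 Many weak risk factors

The last example shows that naming a group can cost a square even when the group is chosen from the data. It uses the familiar gap between testing and estimating a high-dimensional mean; see Canonne et al. (2023) for robust mean testing. We require a non-negligible excess, to exclude groups such as the set of feature vectors already reported.

**Theorem 5.3.** *Fix $\beta\ge\beta'>1$ and $A\ge1$. There is $c>0$ such that, for all large $n$, some population has an $n$-detectable family with the following property. If a procedure uses $T$ reports and, for every $\mu$ in the family, outputs with probability at least $1/2$ a group satisfying $\mu(G)\ge\beta'\mu^0(G)+n^{-A}$, then $T\ge cn^2/\ln n$.*

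## 6 Discussion

Suppose an administrator accepts a fixed proportional loss in the threshold, and the reporting rate is not extremely small. Then any overrepresentation that a valid method detects from $n$ i.i.d. reports can be found from about $n^2$ reports, by registering groups in advance and betting on each. Adaptive discovery, dependence between groups, and better corrections can together gain at most a square root over the best list. Theorem 5.1 shows that they can gain that much.

These results concern the number of reports. The list in Theorem 4.2 may need exponentially many entries, and its groups need not be demographic intersections or otherwise interpretable. We make no corresponding claim for a prescribed family of groups. Passing from overrepresentation to true harm still requires the reporting assumptions of Dai et al. (2025a).

Two quantitative questions remain. The lower bound of $n^{5/2}$ uses a large $\beta$; for constant $\beta$ and no slack, we have only placed the exponent between $2$ and $5/2$. We also do not know which logarithmic factors in Theorem 4.2 are necessary, including $\Lambda$.

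## A Omitted Proofs

### A.1 Omitted proofs for the fixed list

**Proof of Lemma 4.3.** Define $f^\pm(x)=\mathbb E[\xi^\star(x)\pm\xi^\star(x)^2]$, so that $|f^\pm|\le0.0101$. Take expectations in Proposition 3.3 and apply Proposition 3.2 to each round. This gives
$$\max_{g\in\mathcal N_\beta}g(f^+)\le-1.3\delta,\qquad\mu(f^-)\ge-0.3\delta,\qquad\mathbb E\,\mu\big((\xi^\star)^2\big)\le0.3\delta.$$

Choose $m\le CL$ with $3\cdot2^{-m}+6\beta me^{-m}\le\delta/2$. Apply (1) to $f^+$ and round $b$ down to a multiple of $2^{-m}$. Rounding increases the left side of (1) by at most $2^{-m}$, so
$$\mu(f^-)+b-\beta\mu^0\big((f^++b)_+\big)\ge\delta-2^{-m}.\tag{4}$$
Form $A_i$ and $\ell_i$ for all $i\le m$ from one i.i.d. sequence of copies of $\xi^\star$.

*The final estimate has positive excess.* Fix $x$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have
$$\mathbb Ee^{\xi^\star(x)}\le e^{f^+(x)},\qquad\mathbb Ee^{-\xi^\star(x)}\le e^{-f^-(x)}.$$
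Because $m2^is_i=m$, Chernoff's bound shows that with probability at least $1-2me^{-m}$,
$$f^-(x)+b-s_i\le A_i(x)\le f^+(x)+b+s_i\qquad\text{for all }i\le m.$$
On this event we claim that, at $x$,
$$f^-+b-2s_i\le\ell_i\le(f^++b)_+\qquad(0\le i\le m).$$
This holds at $i=0$, with $s_0=1$. The upper bound persists because $\ell_i\le\max\{\ell_{i-1},A_i-s_i\}$. The lower bound persists because $\ell_i\ge\min\{A_i-s_i,\ \ell_{i-1}+2s_i\}$ and $s_{i-1}=2s_i$.

We always have $0\le\ell_m\le2$ and $f^-+b\le1$. Hence, for every $x$,
$$f^-+b-2s_m-2me^{-m}\le\mathbb E\,\ell_m\le(f^++b)_++4me^{-m}.$$
With (4), this gives $\mathbb E\operatorname{exc}(\ell_m)\ge\delta/2$.

*One increment carries a share of it.* For some $j\le m$, the increment $\chi=\ell_j-\ell_{j-1}$ has $\mathbb E\operatorname{exc}(\chi)\ge\delta/(2m)$. Since $0\le\chi\le2s_j$, a point $x$ belongs to $G$ with probability $\chi(x)/(2s_j)$ over $u$. Thus
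$$\mathbb E\operatorname{exc}(G)\ge\frac{2^j\delta}{4m}=4\Delta.$$

*The group has small variance.* Let $X,X'\sim\mu$ be independent. By induction, $\ell_i$ is a $1$-Lipschitz function of $(A_1,\dots,A_i)$ in the maximum norm. Hence $|\chi(X)-\chi(X')|\le2M$, where $M=\max_{i\le m}|A_i(X)-A_i(X')|$.

Given $X,X'$, these differences are running averages of i.i.d. variables, so they form a reverse martingale. Doob's $L^2$ inequality gives
$$\mathbb EM^2\le4\,\mathbb E\big(\xi^\star(X)-\xi^\star(X')\big)^2\le8\,\mathbb E\,\mu\big((\xi^\star)^2\big)\le1/n.$$
Consequently,
$$\mathbb E\big[\mu(G)(1-\mu(G))\big]=\frac12\Pr\big[\mathbf 1_G(X)\ne\mathbf 1_G(X')\big]=\frac{\mathbb E|\chi(X)-\chi(X')|}{4s_j}\le\frac{2^j}{2\sqrt n}=\frac{2\Delta}{\vartheta}.$$

The variable $\operatorname{exc}(G)-\Delta-\vartheta\mu(G)(1-\mu(G))$ therefore has mean at least $\Delta$. It never exceeds one, so it is positive with probability at least $\Delta$. ∎

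**Proof of Theorem 4.2.** Take $m,j,b,\Delta,\vartheta$ from Lemma 4.3, and let $\kappa=\max\{\varepsilon,\vartheta\}\le1$. Call an entry $(G,\lambda)$ *good* if $G$ satisfies (3) and $\kappa/16<\lambda\le\kappa/8$. A good group has positive excess.

*A good entry appears early.* The seed of $\xi^\star$ is a mixture of $(\mu,g)$-seeds with $g\in\mathcal N_\beta$. Its density with respect to a $(\mu^0,\mu^0)$-seed is therefore at most $e^{n\Lambda}$. Accounting also for the probability that $\Pi$ selects the right $n,m,j,\lambda,b$, an entry is good with probability
$$P\ge2^{-n-m-j}\cdot\frac\kappa{16}\cdot2^{-m-2}\cdot\Delta\,e^{-nm2^j\Lambda}\ge\exp(-Cnm2^j\Lambda).$$
With probability at least $1-\eta/2$, the first good index $k$ is at most $\lceil P^{-1}\ln(2/\eta)\rceil$. In that case
$$\ln(1/w_k)\le C\big(nm2^j\Lambda+\ln(1/\eta)\big).$$

*A good entry is flagged quickly.* Condition on the list. Write $q=\mu(G_k)$ and $V=\mathbf 1[X\in G_k]-p_k$ for $X\sim\mu$. Then
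$$d:=\mathbb EV=\varepsilon q+(1-\varepsilon)\operatorname{exc}(G_k)\ge\max\{\varepsilon q,\ \operatorname{exc}(G_k)\}.$$
By (3), $d\ge\Delta$ and $d\ge\kappa q(1-q)$. Hence $\mathbb EV^2=q(1-q)+d^2\le2d/\kappa$. Since $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$,
$$\mathbb E\frac1{1+\lambda_kV}\le1-\lambda_kd+\frac{4\lambda_k^2d}\kappa\le1-\frac{\lambda_kd}2\le e^{-\kappa\Delta/32}.$$

Markov's inequality, applied to $\exp(-\omega_T^k)$, shows that the entry is unflagged at time $T$ with probability at most $e^{-T\kappa\Delta/32}/(\alpha w_k)$. This is at most $\eta/2$ once
$$T\ge\frac{32}{\kappa\Delta}\ln\frac2{\alpha\eta w_k}.$$
Since $1/\Delta=16000\,nm/2^j$, the right side is at most
$$\frac C\kappa\Big(n^2m^2\Lambda+nm\ln\frac1{\alpha\eta}\Big).$$
Finally, $1/\kappa=\min\{1/\varepsilon,\ 4000m\sqrt n\}$ and $m\le CL$. ∎

### A.2 Omitted proofs for the examples

Each alarm below splits its reports into two halves. We write the proofs for even $n$; for odd $n$, discard one report. For a randomized list, we bound the flagging probability for each realization, averaged over the family, and then average over realizations.

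**Proof of Theorem 5.1.** Let $\zeta=\min\{1,\beta'-1\}$, $k=\lfloor\zeta^2n/100\rfloor$, and $K=\lceil e^k\rceil$. A feature vector consists of bits $s$ and $(u_z,y_z)_{z\in[K]}$. Under $\mu^0$ they are independent, with $s$ and the $u_z$ fair and $\Pr[y_z=1]=1/k$.

Let $\nu_z$ differ from $\mu^0$ only in that $\Pr[y_z=1]=2\beta/k$. To sample from $\mu_z$, sample from $\nu_z$ and, with probability $\zeta$, overwrite $s$ by $u_z$. Then $\mu_z\le(1+\zeta)\nu_z\le4\beta\mu^0$.

*The alarm.* On the first half of the reports, choose the index $\hat z$ for which $s=u_{\hat z}$ holds most often. Under $\mu_z$, Hoeffding's inequality gives $\Pr[\hat z\ne z]\le Ke^{-n\zeta^2/16}=o(1)$.

Put $M=\beta n/(2k)\ge50$. Fire if at least $3M/2$ reports in the second half have $y_{\hat z}=1$. This binomial count has mean at most $M$ under every null, and mean $2M$ under $\mu_z$ when $\hat z=z$. By Chebyshev's inequality, the two error probabilities are at most $4/M$ and $8/M+o(1)$. The family is therefore $n$-detectable.

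*Betting entries.* Let $T=\lfloor k^2/(16\beta^2)\rfloor$ and let $z$ be uniform. The functions $\nu_z/\mu^0-1$ are orthogonal in $L^2(\mu^0)$. Each has squared norm
$$\chi=\frac{(2\beta-1)^2}{k-1}\le\frac{8\beta^2}k\le1.$$
For a group $G$, put $d_z=\nu_z(G)-\mu^0(G)$. Then $d_z\le2\beta/k$, and Bessel's inequality gives $\sum_zd_z^2\le1$. Also $\mu_z(G)\le\beta'\mu^0(G)+\beta(d_z)_+$.

At most $(\beta T)^2$ indices have $\beta d_z>1/T$. By Theorem 4.1, an entry of weight $w$ is flagged by time $T$ with probability at most
$$\alpha w\big(e+(\beta T)^2e^{k/8}/K\big)\le3\alpha w.$$

*Count boundaries.* Let $\tilde X_t\sim\nu_z$ be the reports before overwriting. Set $B_t^G=1$ if $\tilde X_t\in G$, or if report $t$ is selected for overwriting and flipping $s$ would put $\tilde X_t$ in $G$. Otherwise set $B_t^G=0$. Then $B_t^G\ge\mathbf 1[X_t\in G]$, and $B_t^G$ depends only on $\tilde X_t$ and the overwriting coin.

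If the $\tilde X_t$ were drawn from $\mu^0$, the $B_t^G$ would be i.i.d. Bernoulli variables with mean at most $\min\{1,\beta'\mu^0(G)\}$. An entry of weight $w$ would then cross its boundary with probability at most $\alpha w$.

The actual law of $\tilde X_1,\dots,\tilde X_T$, averaged over $z$, has chi-squared divergence $((1+\chi)^T-1)/K\le e^{-k/2}$ from $(\mu^0)^{T}$. Its total variation distance is thus $o(1)$. Combining the two kinds of entries, the probability of any flag by time $T$ is at most $3\alpha+o(1)<1/2$. ∎

**Proof of Theorem 5.2.** Set
$$\gamma=\frac{1000}{n^2},\qquad h_0=\max\Big\{100\varepsilon,\frac{1000}{\sqrt n}\Big\},\qquad D=\lceil h_0/\gamma\rceil,\qquad h=D\gamma,\qquad K=n^6.$$
For large $n$, we have $h_0\le h\le2h_0\le0.002$.

The feature space is the disjoint union of a set of *pointers* $P=[D]\times[K]$ and a cube $H=\{0,1\}^P$. Let $\nu$ be the product Bernoulli$(\gamma)$ law on $H$. Define $\beta\mu^0$ to equal $1/D$ on each pointer and $\nu/2$ on $H$. Its total mass is $K+1/2=\beta$, as required.

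For $z\in[K]^D$, the distribution $\mu_z$ has two parts:

- mass $(1+h/8)/2$, spread uniformly over the pointers $(i,z_i)$;
- mass $(1-h/8)/2$ on $H$, distributed as $\nu$ conditioned on $y_{(i,z_i)}=0$ for all $i$.

On the support of the second part, $\mu_z/(\beta\mu^0)$ equals
$$a=(1-h/8)(1-\gamma)^{-D}\le\frac{1-h/8}{1-h}\le1+0.88h.$$
On the pointers, $\mu_z\le(1-\varepsilon)\beta\mu^0$. In particular, $\mu_z\le2\beta\mu^0$.

*The alarm.* A *match* is a pointer $p$ in the first half of the reports together with a point $y\in H$ in the second half such that $y_p=1$. Fire if there is no match and the fraction of reports in $H$ is at least $1/2-3h/32$.

That fraction differs from its mean by $h/32$ or more with probability at most $256/(nh^2)<0.001$. Under $\mu_z$ its mean is $1/2-h/16$ and matches are impossible, so the alarm detects $\mu_z$. The same bound proves validity for every $g\in\mathcal N_\beta$ with $g(H)<1/2-h/8$.

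Now take $g\in\mathcal N_\beta$ with $g(H)\ge1/2-h/8$, and let $g_H$ be its restriction to $H$. The measure $\rho=\nu/2-g_H$ is nonnegative and has mass at most $h/8$. Define
$$F(y)=\sum_pg(p)y_p,\qquad Q(y)=\sum_{p\ne p'}g(p)g(p')y_py_{p'}.$$
Since $g(p)\le1/D$, we have $F^2\le F/D+Q$, and hence $F\le1/D+DQ$. Moreover, $\nu(F)=\gamma g(P)\ge\gamma/2$ and $\nu(Q)\le\gamma^2$. A given pair of reports is therefore a match with probability
$$B=g_H(F)=\frac{\nu(F)}2-\rho(F)\ge\frac\gamma4-\frac{h}{8D}-\frac{D\gamma^2}2\ge\frac\gamma{16}.$$

With $N=n/2$, the number of matches has mean $N^2B$. Its variance is at most
$$N^2B+N^3\Big(\sum_pg(p)\,g_H(y_p=1)^2+g_H(F^2)\Big)\le N^2B+N^3\Big(\frac{\gamma B}2+\frac BD+\frac{\gamma^2}2\Big).$$
By Chebyshev's inequality, there is no match with probability at most $0.064+(136+16/h)/N<1/3$. The alarm is thus $\beta$-valid.

*Each group is useful for few instances.* Let $T=\lfloor D/(10h^2)\rfloor=\lfloor n^2/(10^4h)\rfloor$, which has the order stated in the theorem. We claim that for every group $G$, the set
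$$Z_G=\{z:\ \mu_z(G)>(1-\varepsilon)\beta\mu^0(G)+1/T\}$$
has at most $e^{-D}K^D$ elements.

Suppose otherwise, and draw $z$ uniformly from $Z_G$. Call a pointer $(i,l)$ *light* if $\Pr[z_i=l]\le K^{-1/2}$. Let $q_i$ be the probability that $(i,z_i)$ is not light. For each $i$, at most $\sqrt K$ pointers are not light, so the entropy of $z_i$ is at most $\ln2+(1-q_i/2)\ln K$. The entropy of $z$ exceeds $D\ln K-D$. Subadditivity gives $\sum_iq_i\le4D/\ln K$.

For $y\in H$, define
$$f(y)=\Pr_z\big[y_{(i,z_i)}=1\text{ for some }i\text{ with }(i,z_i)\text{ light}\big].$$
By inclusion–exclusion, $\nu(f)\ge h(1-4/\ln K)-h^2/2\ge0.95h$ for large $n$. Changing coordinate $(i,l)$ changes $f$ by at most $\Pr[z_i=l]$ if that pointer is light, and not at all otherwise. The Efron–Stein inequality gives $\operatorname{Var}_\nu(f)\le\gamma D/\sqrt K=h/n^3$. Hence
$$\nu(f<0.9h)\le\frac{400}{hn^3}\le\frac1T.$$

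On $H$ we have $\mathbb E_z\mu_z(y)\le a(1-f(y))\nu(y)/2$. Where $f\ge0.9h$, this is at most $(1-0.02h)\nu(y)/2\le(1-\varepsilon)\beta\mu^0(y)$. Elsewhere it is at most $\nu(y)$. Pointers never exceed the threshold. It follows that
$$\mathbb E_z\mu_z(G)\le(1-\varepsilon)\beta\mu^0(G)+1/T,$$
which contradicts the definition of $Z_G$. This proves the claim.

*No list flags by time $T$.* Let $\mu'_z$ have the same conditional laws as $\mu_z$ on $P$ and on $H$, but mass $1/2-h$ on $H$. Since $(1-2h)/(1-h)\le1-h$, we have $\mu_z'\le(1-\varepsilon)\beta\mu^0$.

Let $W$ be the likelihood ratio of $\mu_z$ to $\mu'_z$ on $T$ reports. The chi-squared divergence for one report is at most $5h^2$, so $\mathbb E_{\mu_z}W\le e^{5h^2T}\le e^{D/2}$. Thus the event $E=\{W\le10e^{D/2}\}$ has $\mu_z$-probability at least $0.9$.

Consider an entry with group $G$ and weight $w$. If $z\notin Z_G$, Theorem 4.1 bounds its probability of being flagged by time $T$ by $e\alpha w$. For every $z$, validity under $\mu'_z$ bounds the probability that it is flagged by time $T$ and $E$ occurs by $10e^{D/2}\alpha w$.

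Average over uniform $z\in[K]^D$ and sum over entries. The probability of any flag by time $T$ is at most $0.1+\alpha(e+10e^{-D/2})<1/2$. ∎

**Proof of Theorem 5.3.** Let $d=\lfloor n^2/100\rfloor$ and $\rho=\sqrt{2\beta/d}$. Let $\mu^0$ be uniform on $\{\pm1\}^d$. For $z\in\{\pm1\}^d$, set
$$\mu_z(x)=2^{-d}\prod_i(1+\rho z_ix_i).$$

*The alarm.* Under any $g\in\mathcal N_\beta$, the mean vector $v$ satisfies $|v|^2\le\beta$ by Bessel's inequality. Under $\mu_z$ it satisfies $|v|^2=2\beta$. In both cases the covariance satisfies $\Sigma\preceq\beta I$.

The inner product of the two half-sample means has expectation $|v|^2$ and variance
$$\frac{4v^\top\Sigma v}n+\frac{4\operatorname{tr}(\Sigma^2)}{n^2}\le\frac{8\beta^2}n+\frac{4\beta^2d}{n^2}.$$
Fire when it exceeds $3\beta/2$. By Chebyshev's inequality, both error probabilities are at most $32/n+0.16<1/3$.

*Naming a group.* Say that $G$ *succeeds* for $z$ if $\mu_z(G)\ge\beta'\mu^0(G)+n^{-A}$. Suppose $G$ succeeds for some $z$, and write $\varphi=\mu^0(G)$. The Cauchy–Schwarz inequality gives $n^{-A}\le\sqrt{\varphi(1+\rho^2)^d}$, so
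$$\ln(1/\varphi)\le J:=2A\ln n+2\beta.$$

As a function of $z$, $\mu_z(G)$ is the noise operator $T_\rho$ applied to $\mathbf 1_G$. The hypercontractive inequality on the uniform cube states that $\|T_\rho f\|_q\le\|f\|_{1+\rho^2(q-1)}$ for $q\ge1$ (O'Donnell, 2014, Chapters 9–10). Take $q=\ln\beta'/(2\rho^2J)$, which is of order $n^2/\ln n$. Then
$$\|T_\rho\mathbf 1_G\|_q\le\varphi^{1-\rho^2q}\le\varphi\sqrt{\beta'}.$$
By Markov's inequality, any fixed group succeeds for at most a fraction $(\beta')^{-q/2}$ of the vectors $z$.

Let $z$ be uniform. If the procedure received reports from $\mu^0$, it would succeed with probability at most $(\beta')^{-q/2}$. With reports from $\mu_z$, it succeeds with probability at least $1/2$. Since $\mathrm{KL}(\mu_z\|\mu^0)\le d\rho^2=2\beta$, the data processing inequality gives
$$2\beta T\ge\frac q4\ln\beta'-\ln2.$$
Hence $T\ge cn^2/\ln n$ for large $n$. ∎
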